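\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\kk}{\Bbbk}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Superactivation of the Zero-Error Classical Capacity by a Single
  Channel Use Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Two quantum channels with no zero-error classical capacity can together
  transmit a bit perfectly. We prove that no algorithm can recognise when
  this happens, if one channel is used once and the other arbitrarily
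  often. The first channel is fixed, the second has fixed dimensions and
  rational Kraus operators, and no restriction is placed on the code. The
  same construction shows that the exact rate at which stochastic local
  operations and classical communication convert a bipartite mixed state
  into a fixed target state is uncomputable: it is undecidable whether the
  rate is zero or at least one. Both results rest on a rigidity theorem
  that holds for every number of copies. The case in which both channels
  are used arbitrarily often remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
It is easy to tell whether a collection of classical channels can carry a
bit without error. This is possible exactly when one of the channels has
two inputs that are never confused. The zero-error capacity
$C_0$~\cite{Shannon} may be very hard to compute, but the question of
whether anything can be sent at all is settled by looking at each channel
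once.

Quantum channels behave differently. Cubitt, Chen and Harrow~\cite{CCH}
found two channels with $C_0=0$ which transmit a bit perfectly when they
are used together. Duan~\cite{Duan} independently obtained the one-shot
version of this \emph{superactivation}. The effect was later extended to
quantum information~\cite{CS,SS}, and Shirokov~\cite{Shirokov} showed that
a positive zero-error quantum capacity can stay hidden for any prescribed
number of uses. These examples show that the classical test fails. They
leave open whether some other test can take its place.

Our main result is that no test exists, already when one of the two
channels is fixed and is used only once. We call a matrix \emph{rational}
if its entries lie in $\QQ(i)$, and a channel rational if it is given by
rational Kraus operators.

\begin{theorem}\label{thm:main}
  There is a rational channel $\chan_0$, with input dimension $171$ and
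  $C_0(\chan_0)=0$, and an algorithm with the following properties. Given
  two $9\times9$ integer matrices $X_1,X_2$, the algorithm outputs a
  rational channel $\chan$ such that:
  \begin{itemize}
  \item $\chan$ has input dimension $47637$ and a fixed output dimension.
  \item $C_0(\chan)=0$.
  \item $\chan_0\ot\chan^{\ot n}$ can transmit a bit with zero error for
    some $n$ if and only if some product of the matrices $X_1,X_2$ has
    upper-left entry zero.
  \end{itemize}
  Consequently, it is undecidable whether one use of $\chan_0$ and
  finitely many uses of a given channel of zero capacity can transmit a
  bit with zero error.
\end{theorem}

For each fixed $n$ the question is decidable~\cite{WCP}. So the number of
uses of $\chan$ that are needed is not bounded by any computable function
of its description, although its dimensions are fixed.

The restriction to one use of $\chan_0$ is essential to our proof. When the
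matrix problem has a solution, we get $C_0(\chan_0\ot\chan)>0$. When it has
none, we do not exclude codes that use $\chan_0$ several times. In
particular, we do not settle whether $C_0>0$ is decidable for a single
memoryless channel.

No such restriction appears in our second result. For bipartite states,
write $\rho\to\sigma$ if local operations and classical communication can
turn $\rho$ exactly into $\sigma$ with non-zero probability
(SLOCC)~\cite{BPRST}. The exact conversion rate is
\begin{equation}
  R(\rho\to\sigma)=\sup\{m/n:\rho^{\ot n}\to\sigma^{\ot m}\}.
\end{equation}

\begin{theorem}\label{thm:slocc}
  There is a rational state $\sigma$ on $\CC^{18}\ot\CC^{153}$ and an
  algorithm which, given $X_1,X_2$ as above, outputs a rational bipartite
  state $\rho$ of fixed local dimensions such that:
  \begin{itemize}
  \item If some product of $X_1,X_2$ has upper-left entry zero, then
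    $R(\rho\to\sigma)\geq1$.
  \item Otherwise there is no $n$ with $\rho^{\ot n}\to\sigma$, so
    $R(\rho\to\sigma)=0$.
  \end{itemize}
  Consequently, exact many-copy SLOCC convertibility into $\sigma$ is
  undecidable, and no algorithm approximates $R(\rho\to\sigma)$ with
  additive error less than $1/2$.
\end{theorem}

Several other capacity problems are known to be hard. Beigi and
Shor~\cite{BS} proved complexity-theoretic hardness for zero-error
communication. Uncomputability is known for channels with
memory~\cite{EP}, and for a one-shot zero-error capacity assisted by
maximally entangled states of unbounded dimension~\cite{BMZ}. Recently
Xiao~\cite{Xiao} proved that the vanishing-error quantum capacity of
memoryless channels is uncomputable, with the dimensions part of the input.
That proof separates two rates by entropic estimates, whereas
Theorem~\ref{thm:main} concerns the exact orthogonality of one pair of
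output states.

The closest work in method is that of van der Eyden, Netzer and De las
Cuevas~\cite{ENC}. They showed that it is undecidable whether the tensor
powers of a map are positive on rings of maximally entangled pairs. (See
also Refs.~\cite{EMG,Massar} for matrix products in undecidable physical
problems.) We too multiply matrices by chaining maximally entangled pairs.
In Ref.~\cite{ENC} the form of the input state is part of the problem
statement. Here the sender may use any state, and the main work is to prove
that nothing does better than a chain. From Ref.~\cite{CCH} we take the
formulation in terms of unextendible subspaces, the pairing of a subspace
with its annihilator, and the idea of controlling all tensor powers by
degenerating to an unextendible product basis.

Section~\ref{sec:prelim} translates channels into subspaces.
Section~\ref{sec:construction} constructs the two subspaces on which
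everything depends. Section~\ref{sec:lowrank} classifies certain tensors of
low rank for any number of copies, and Section~\ref{sec:rigidity} deduces
the rigidity theorem. Theorems~\ref{thm:main} and~\ref{thm:slocc} are
proved in Section~\ref{sec:undecidable}, and
Section~\ref{sec:conclusions} discusses what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bipartite subspaces}
All vector spaces are finite-dimensional. We regard $Z\in A\ot B$ as a
matrix. If $Z=\sum_{s=1}^r x_s\ot y_s$ with $r$ minimal, then $r$ is the
\emph{rank} of $Z$, and $\spn\{x_s\}$ and $\spn\{y_s\}$ are its \emph{left}
and \emph{right spaces}. For a subspace $S\subseteq A\ot B$, we write
$S^\perp\subseteq A^*\ot B^*$ for its annihilator. This is a bilinear
notion, which involves no complex conjugation. The \emph{flip} of $S$ is
the subspace of $B\ot A$ obtained by exchanging the two factors. A subspace
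is \emph{full} if it is all of $A\ot B$. The tensor product of
$S_1\subseteq A_1\ot B_1$ and $S_2\subseteq A_2\ot B_2$ is always regarded
as a subspace of $(A_1\ot A_2)\ot(B_1\ot B_2)$.

\begin{definition}
  A subspace $S\subseteq A\ot B$ is \emph{extendible} if it is annihilated
  by a non-zero product $x\ot y\in A^*\ot B^*$. Otherwise it is
  \emph{unextendible}.
\end{definition}

A subspace containing an unextendible subspace is unextendible. So is the
tensor product of an unextendible subspace with a full one.

\subsection{Quantum channels}
A channel with Kraus operators $E_j$ sends $|x\rangle$ and $|y\rangle$ to
orthogonal states exactly when $\langle x|E_j^\dagger E_l|y\rangle=0$ for
all $j,l$. It can transmit a bit with zero error exactly when such a pair
of non-zero vectors exists, and $C_0=0$ means that no tensor power can do
so. It is known that every self-adjoint space of matrices containing the
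identity arises as $\spn\{E_j^\dagger E_l\}$~\cite{CCH,Duan,DSW}. We need a
rational version with a block structure.

\begin{lemma}\label{lem:channel}
  Given subspaces $S_\tau\subseteq A_\tau\ot B_\tau$, $1\leq\tau\leq m$,
  with bases over $\QQ$, one can compute a rational channel
  $\chan[S_1,\dots,S_m]$ with input dimension
  $d=\sum_\tau(\dim A_\tau+\dim B_\tau)$ and output dimension
  $2d(d^2+1)$. The channel has a list of \emph{blocks}, consisting of the
  $S_\tau$, their flips, and some full subspaces. A tensor product of such
  channels can transmit a bit with zero error if and only if one can
  choose a block from each factor so that the tensor product of the chosen
  blocks is extendible.
\end{lemma}
\begin{IEEEproof}
  Let $\mathcal{S}$ be the space of matrices on
  $\bigoplus_\tau(A_\tau\oplus B_\tau)$ whose $(A_\tau,B_\tau)$ block lies
  in $S_\tau$ and whose $(B_\tau,A_\tau)$ block lies in its flip, for each
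  $\tau$. All other blocks are arbitrary. This space is self-adjoint and
  contains $I$. Take a rational Hermitian basis $H_1,\dots,H_s$, and put
  $P_j=\epsilon(I+\epsilon H_j)$ and $P_0=I-\sum_{j\geq1}P_j$. For small
  rational $\epsilon>0$, these matrices are positive and span
  $\mathcal{S}$. Gaussian elimination and the four-square theorem give
  rational $2d\times d$ matrices $F_j$ with $F_j^\dagger F_j=P_j$. The
  Kraus operators $E_j=|j\rangle\ot F_j$ then define a channel with
  $\spn\{E_j^\dagger E_l\}=\mathcal{S}$.

  The space $\mathcal{S}$ is the direct sum of its blocks. A tensor
  product of such spaces is therefore the direct sum of the tensor
  products of blocks. If $\langle x|\cdot|y\rangle$ vanishes on it, then
  any non-zero block components of $\bar x$ and $y$ annihilate the
  corresponding product of blocks. Conversely, a product annihilating one
  of the summands can be extended by zero.
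\end{IEEEproof}

\subsection{Basic algebraic facts}
We use standard facts about dimensions of algebraic sets~\cite{Harris}. A
property holds for \emph{generic} points if it holds on a non-empty
Zariski-open set.

For a prime $p$, the field $\CC$ is abstractly isomorphic to
$\overline{\QQ}_p$. It therefore has an ultrametric absolute value that
extends the $p$-adic one, with residue field $\kk=\overline{\FF}_p$. We
give tensors the maximum norm in their standard bases. A tensor is
\emph{integral} if its norm is at most $1$. From here on, a bar denotes
reduction of an integral tensor to $\kk$.

The following elementary fact holds over any infinite field.

\begin{lemma}\label{lem:parallel}
  Let $A,B$ be linear maps such that $Av$ and $Bv$ are linearly dependent
  for every $v$. If $B$ has rank at least $2$, then $A$ is a multiple
  of~$B$.
\end{lemma}
\begin{IEEEproof}
  For $Bv\neq0$ write $Av=\lambda_vBv$. If $Bu$ and $Bv$ are independent,
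  then $\lambda_u=\lambda_{u+v}=\lambda_v$. So $\lambda_v$ is constant on
  the complement of $\ker B$, and this set spans the domain.
\end{IEEEproof}

Our source of undecidability is the following result, which descends from
Paterson's theorem on matrix mortality~\cite{Paterson}.

\begin{theorem}[Cassaigne, Halava, Harju and Nicolas~\cite{CHHN}]
  \label{thm:corner}
  It is undecidable, given two $9\times9$ integer matrices, whether some
  finite product of them, with repetitions allowed, has upper-left entry
  zero.
\end{theorem}

\section{Two nested subspaces}\label{sec:construction}
We will construct subspaces $T\subset K$ with $\dim K/T=9$. The quotient is
the space on which $X_1$ and $X_2$ will act. Since $T\subset K$, a pair of
maximally entangled vectors annihilates $T\ot K^\perp$. This is the
mechanism of superactivation in Ref.~\cite{CCH}. Our aim is to choose $T$
and $K$ so that it is the only mechanism, however many copies of $K^\perp$
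are present.

\subsection{Alternating tensors}
Let $V=\CC^{18}$ and $W=\wedge^2V\cong\CC^{153}$, with their standard
bases. For $a,b,c\in V$ define
\begin{equation}
  \kappa(a,b,c)=a\ot(b\wedge c)+b\ot(c\wedge a)+c\ot(a\wedge b).
\end{equation}
These tensors span a copy $\Lambda\subset V\ot W$ of $\wedge^3V$, of
dimension $816$. The quotient $H=(V\ot W)/\Lambda$ has dimension $1938$. We
use the same notation over $\kk$. The following facts hold over both
fields.

First, $\Lambda$ consists of the tensors on which
$e\ot(e\wedge e')$ vanishes for all $e,e'\in V^*$, because this condition
says that the associated trilinear form is alternating.

Second, the left space of an element of $\Lambda$ is the smallest subspace
$P$ for which the element lies in $\wedge^3P$. So the non-zero elements of
$\Lambda$ of rank at most $3$ are the $\kappa(a,b,c)$ with $a,b,c$
independent. We call these \emph{simple}. A simple tensor has rank exactly
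$3$, left space $P=\spn\{a,b,c\}$ and right space $\wedge^2P$. In
particular:
\begin{quote}
  $(*)$ A simple tensor is determined up to a scalar by its left space,
  and also by its right space.
\end{quote}

\subsection{A polynomial model}
Let $e(t),e'(t)$ be polynomial curves in $V^*$. They turn each $v\in V$ and
$w\in W$ into polynomials $v(t)=e(t)(v)$ and
$w(t)=(e(t)\wedge e'(t))(w)$. Let $\mu$ be the multiplication map
$v\ot w\mapsto v(t)w(t)$. Its kernel contains $\Lambda$.

\begin{lemma}\label{lem:curve}
  There are a prime $p$ and curves $e,e'$ of degree at most $504$, with
  coefficients in $\FF_p$, such that over $\kk=\overline{\FF}_p$ every
  non-zero element of $\ker\mu$ of rank at most $3$ is simple.
\end{lemma}
\begin{IEEEproof}
  Work first over $\CC$. The tensors of rank at most $3$ outside $\Lambda$
  form a locally closed set of dimension $3(18+153-3)=504$. Pick a point
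  in each irreducible component. None of them is in $\Lambda$, so there is
  an integer pair $(e_1,e_1')$ such that $e_1\ot(e_1\wedge e_1')$ vanishes
  at none of them. Intersecting with this hyperplane lowers the dimension.
  Repeating the step gives $505$ pairs $(e_j,e'_j)$ after which nothing is
  left.

  Interpolate these pairs by curves of degree at most $504$, and clear
  denominators. Over $\CC$, every element of $\ker\mu$ of rank at most $3$
  now lies in $\Lambda$. This is a first-order statement with integer
  coefficients. By the Lefschetz principle it also holds over
  $\overline{\FF}_p$ for all large $p$.
\end{IEEEproof}

Fix such $p$, $e$ and $e'$. As $\ker\mu$ contains no tensor of rank one,
the maps $V\to\kk[t]$ and $W\to\kk[t]$ are injective. The image of $\mu$
consists of polynomials of degree at most $1512$. Hence
\begin{equation}\label{eq:room}
  \dim\ker\mu\geq2754-1513=1241>816+333.
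\end{equation}

\subsection{Choice of the subspaces}
\begin{proposition}\label{prop:TK}
  There are integer tensors $z_1,\dots,z_{333}\in V\ot W$ such that the
  subspaces
  \begin{align}
    T&=\Lambda+\spn\{z_1,\dots,z_{324}\},\\
    K&=\Lambda+\spn\{z_1,\dots,z_{333}\}
  \end{align}
  have the following properties.
  \begin{enumerate}
  \item[(i)] The reductions of the $z_j$ modulo $p$ lie in $\ker\mu$, and
    are independent modulo $\Lambda$.
  \item[(ii)] Every tensor product of copies of $T$ and of its flip is
    unextendible.
  \item[(iii)] Every non-zero element of $K$ of rank at most $3$ is
    simple.
  \item[(iv)] If $f\in\End V$ has rank at least $2$ and
    $(f\ot\wedge^2f)T\subseteq K$, then $f$ is a scalar.
  \end{enumerate}
\end{proposition}
\begin{IEEEproof}
  By \eqref{eq:room}, property (i) is obtained by prescribing the $z_j$
  modulo $p$.

  For (ii), take a second prime $q$. Write the standard bases as
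  $v_0,\dots,v_{17}$ and $w_0,\dots,w_{152}$, and prescribe
  \begin{equation}
    z_{j+1}\equiv\sum_{a+b=j}v_a\ot w_b\pmod q,\qquad 0\leq j\leq169 .
  \end{equation}
  Suppose $x\ot y\neq0$ annihilates a tensor product of copies of $T$ and
  its flip. Scale $x$ and $y$ to have $q$-adic norm $1$, and reduce. Read
  the coordinates of $\bar x$ and $\bar y$ as coefficients of polynomials,
  with one variable for each copy. The congruences say that every
  coefficient of the product of these two non-zero polynomials vanishes,
  which is impossible. (This is the familiar polynomial unextendible
  product basis~\cite{Bhat}.)

  We next show that (iii) and (iv) hold for a generic flag
  $T/\Lambda\subset K/\Lambda$ in $H$. The image in $H$ of the tensors of
  rank at most $3$ is a cone of dimension at most $504$. A generic
  subspace of dimension $333$ meets its closure only in $0$, since
  $504+333\leq1938$. This gives (iii).

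  For (iv), let $f$ be non-scalar of rank at least $2$, with transpose
  $F$, and let $\gamma$ be the map induced by $f\ot\wedge^2f$ on $H$. The
  transpose of $\gamma$ sends $e\ot(e\wedge e')$ to
  $Fe\ot(Fe\wedge Fe')$. So $\gamma=0$ would force $F$ to have rank at
  most $1$, and a non-zero scalar $\gamma$ would make every $e$ an
  eigenvector of $F$. Thus $\gamma$ is not a scalar.

  Let $\mathcal{Z}_\gamma$ be the closed set of flags with
  $\gamma(T/\Lambda)\subseteq K/\Lambda$. Its dimension does not change if
  $\gamma$ is rescaled or conjugated. Choose a basis of $H$ in which the
  upper-right entry of $\gamma$ is non-zero. Conjugating by
  $\operatorname{diag}(s,1,\dots,1,s^{-1})$, dividing by $s^2$ and letting
  $s\to\infty$ gives a map $\gamma_0=h\ot\varphi$ of rank one. The flag
  variety is projective, so semicontinuity of fibre dimension gives
  $\dim\mathcal{Z}_\gamma\leq\dim\mathcal{Z}_{\gamma_0}$. A flag lies in
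  $\mathcal{Z}_{\gamma_0}$ when $T/\Lambda\subseteq\ker\varphi$ or
  $h\in K/\Lambda$. These conditions have codimensions $324$ and $1605$.
  Up to scale, $f$ ranges over a set of dimension $18^2-1=323$. Hence the
  union of the sets $\mathcal{Z}_\gamma$ is not Zariski-dense, and (iv)
  holds generically.

  Finally, by the Chinese remainder theorem, the integer tuples $(z_j)$
  with the prescribed residues include a coset of $pq$ times the integer
  lattice. Such a coset is Zariski-dense, so one of its members also
  satisfies (iii) and (iv).
\end{IEEEproof}

We fix $T$ and $K$ for the rest of the paper, and put
\begin{equation}
  L=K^\perp\subset V^*\ot W^* .
\end{equation}
These subspaces do not depend on $X_1,X_2$. The algorithms in our theorems
contain them as finite constants.

\section{Low-rank tensors in the annihilator}\label{sec:lowrank}
\begin{definition}
  A \emph{port} is a bipartite subspace of one of three kinds: an
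  \emph{ordinary} port is $L$, a \emph{flipped} port is the flip of $L$,
  and a \emph{free} port is any full subspace.
\end{definition}

Consider $m$ ports. Write $K_i\subseteq V_i\ot W_i$ for the annihilator of
the $i$th, so that $K_i$ is $K$, its flip, or $0$. We call the flip of a
simple tensor simple as well. The annihilator of the product of the ports
is
\begin{equation}
  \cK=\sum_{i=1}^m K_i\ot(V_i'\ot W_i'),
\end{equation}
where $V_i'=\bigotimes_{j\neq i}V_j$ and $W'_i=\bigotimes_{j\neq i}W_j$. We
call a tensor \emph{local at $i$} if it has the form
$\kappa\ot(x'\ot y')$, where the $i$th port is not free,
$\kappa\in V_i\ot W_i$ is simple, and $x'\in V_i'$ and $y'\in W_i'$ are
non-zero. Local tensors have rank $3$.

\begin{proposition}\label{prop:local}
  Every non-zero element of $\cK$ of rank at most $3$ is local at some
  port. In particular, $\cK$ has no elements of rank $1$ or $2$, and any
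  tensor product of ports is unextendible.
\end{proposition}

The proof has two steps. We first establish the analogous statement for
multiplication of polynomials over $\kk$, where all variables but one or
two can be set to constants. We then lift it to $\CC$. The lifting loses
nothing as $m$ grows, because the absolute value is ultrametric.

\subsection{Polynomials in many variables}
In this subsection all spaces are over $\kk$. Give the $i$th port a
variable $t_i$. For an ordinary or flipped port, embed $V_i$ and $W_i$ in
$\kk[t_i]$ using Lemma~\ref{lem:curve}. For a free port with
$\dim V_i=a$, embed the bases of $V_i$ and $W_i$ as $1,t_i,t_i^2,\dots$ and
$1,t_i^a,t_i^{2a},\dots$. Let $R_i\subseteq V_i\ot W_i$ be the kernel of
multiplication. For a free port $R_i=0$. In every case, the non-zero
elements of $R_i$ of rank at most $3$ are simple.

\begin{lemma}\label{lem:poly}
  Let $Z=\sum_{s=1}^rx_s\ot y_s$ have rank $r$, where $1\leq r\leq3$,
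  $x_s\in\bigotimes_iV_i$ and $y_s\in\bigotimes_iW_i$. If
  $\sum_sx_sy_s=0$ in $\kk[t_1,\dots,t_m]$, then $Z$ is local.
\end{lemma}
\begin{IEEEproof}
  Regard $x=(x_s)$ and $y=(y_s)$ as polynomial maps $\kk^m\to\kk^r$ with
  $x(t)\cdot y(t)=0$. Giving a value $\eta$ to all variables except $t_i$
  produces an element $Z_\eta\in R_i$.

  \emph{Some $Z_\eta$ is non-zero.} Suppose that for a given $i$ all the
  $Z_\eta$ vanish. Then, for each $\eta$, the values of $x(\cdot,\eta)$
  and of $y(\cdot,\eta)$ span orthogonal subspaces of $\kk^r$. Since
  $r\leq3$, one of these has dimension at most $1$. Both alternatives are
  closed conditions on $\eta$, so one of them holds for all $\eta$. That
  is, the direction of $x$ or the direction of $y$ does not depend on
  $t_i$.

  Suppose this happens for every $i$, and let $I$ be the set of indices
  for which it is the direction of $x$. For generic $t,t'$, let $t''$
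  agree with $t'$ on $I$ and with $t$ elsewhere. Then $x(t'')$ is parallel
  to $x(t)$ and $y(t'')$ to $y(t')$, so $x(t)\cdot y(t')=0$. This says
  $Z=0$, a contradiction.

  \emph{The form of $Z$ at that port.} We now have an $i$ such that
  $Z_\eta$ is simple for generic $\eta$. In particular $r=3$. Exchanging
  $x$ and $y$ if necessary, we may assume the port is ordinary. The three
  vectors $x_s(\cdot,\eta)\in V$ define a linear map
  $A(\eta):V^*\to\kk^3$, and the $y_s(\cdot,\eta)\in W$ define
  $B(\eta):\wedge^2V^*\to\kk^3$. For generic $\eta$, simplicity of
  $Z_\eta$ says that $A(\eta)$ is onto and
  \begin{equation}\label{eq:cross}
    B(\eta)(e\wedge e')=\lambda(\eta)\,A(\eta)e\times A(\eta)e',
    \qquad\lambda(\eta)\neq0,
  \end{equation}
  where $\times$ is the cross product. Therefore
  \begin{equation}\label{eq:allflags}
    A(\eta)e\cdot B(\eta)(e\wedge e')=0
  \end{equation}
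  for all $\eta$ and all $e,e'\in V^*$, whether or not they lie on the
  curves of Lemma~\ref{lem:curve}.

  \emph{The other ports.} Take $j\neq i$, and give generic values to the
  variables other than $t_i$ and $t_j$. Then $A$ and $B$ are functions of
  $t_j$ alone. By \eqref{eq:allflags}, the tensor
  \begin{equation}
    Z_{e,e'}=\sum_{s=1}^3(Ae)_s\ot\bigl(B(e\wedge e')\bigr)_s
    \in V_j\ot W_j
  \end{equation}
  lies in $R_j$. We claim it is always zero. If not, it is simple for
  generic $(e,e')$. Fix a generic $e$. The three polynomials $(Ae)_s$ are
  then independent, and by $(*)$ the tensors $Z_{e,e'}$ are all
  proportional as $e'$ varies. So the linear map $e'\mapsto B(e\wedge e')$
  has rank at most $1$. But by \eqref{eq:cross} it has rank $2$ after
  evaluation at a generic $t_j$. This proves the claim.

  It follows that $A(u)e\cdot B(u')(e\wedge e')=0$ for any two values
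  $u,u'$ of $t_j$. Take $u'$ generic and let $e'$ vary. Then
  \eqref{eq:cross} shows that $A(u)e$ and $A(u')e$ are linearly dependent
  for every $e$. By Lemma~\ref{lem:parallel}, $A(u)$ is a multiple of
  $A(u')$.

  Thus the direction of $A(\eta)$ depends on none of the variables, and by
  \eqref{eq:cross} neither does that of $B(\eta)$. So
  $A(\eta)=x'(\eta)A_0$ and $B(\eta)=y'(\eta)B_0$ for constant maps
  $A_0,B_0$. The polynomials $x'$ and $y'$ are multiples of entries of $A$
  and $B$, so they lie in $V_i'$ and $W_i'$. Hence $Z$ is local at $i$.
\end{IEEEproof}

\subsection{Lifting to characteristic zero}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:local}]
  We use the absolute value on $\CC$ belonging to $p$. By
  Proposition~\ref{prop:TK}(i), each $K_i$ is the kernel of a linear map
  $\pi_i$ with integral entries whose reduction is surjective and
  satisfies $\ker\bar\pi_i\subseteq R_i$. Then $\cK$ is the kernel of
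  $\bigotimes_i\pi_i$, and polynomial multiplication vanishes on the
  kernel of $\bigotimes_i\bar\pi_i$.

  Let $Z\in\cK$ have rank at most $3$, and scale it to norm $1$. By
  Lemma~\ref{lem:poly}, $\bar Z$ is local at some port $i$. So $Z$ has a
  $3\times3$ minor of absolute value $1$. We can therefore write
  $Z=\sum_{s=1}^3x_s\ot y_s$ with integral vectors satisfying
  \begin{equation}
    \bar x_s=\bar a_s\ot\bar x',\qquad\bar y_s=\bar b_s\ot\bar y',
  \end{equation}
  where $\bar\kappa=\sum_s\bar a_s\ot\bar b_s$ is simple.

  We choose lifts of these factors as follows. Take integral functionals
  $\alpha$ on $V_i'$ and $\varphi$ on $V_i$ with
  $\bar\alpha(\bar x')=\bar\varphi(\bar a_1)=1$. Put
  \begin{equation}
    a_s=(1\ot\alpha)x_s,\qquad x'=\frac{(\varphi\ot1)x_1}{\varphi(a_1)},
  \end{equation}
  and $u_s=x_s-a_s\ot x'$. Then $\|u_s\|<1$ and
  \begin{equation}\label{eq:gauge}
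    (1\ot\alpha)u_s=0,\qquad(\varphi\ot1)u_1=0.
  \end{equation}
  In the same way, write $y_s=b_s\ot y'+v_s$, using a functional $\beta$
  on $W_i'$ in place of $\alpha$. Let $\kappa=\sum_sa_s\ot b_s$ and
  \begin{equation}
    \delta=\max_s\{\|\pi_i\kappa\|,\|u_s\|,\|v_s\|\}.
  \end{equation}
  Since $\bar\kappa\in\ker\bar\pi_i$, we have $\delta<1$. We show that
  $\delta=0$.

  Suppose not. Divide $\pi_i\kappa$, $u_s$ and $v_s$ by a scalar of
  absolute value $\delta$, and call the reductions $\hat c$, $\hat u_s$
  and $\hat v_s$. They are not all zero. Let
  $\pi'=\bigotimes_{j\neq i}\pi_j$. Expand $(\pi_i\ot\pi')Z=0$, divide by
  the same scalar, and reduce. The terms $u_s\ot v_s$ disappear. We find
  that $1\ot\bar\pi'$ annihilates
  \begin{multline}\label{eq:linear}
    \hat c\ot(\bar x'\ot\bar y')
    +(\bar\pi_i\ot1)\sum_s\hat u_s\ot(\bar b_s\ot\bar y')\\
    +(\bar\pi_i\ot1)\sum_s(\bar a_s\ot\bar x')\ot\hat v_s .
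  \end{multline}
  On the ports other than $i$, the three terms lie respectively in the
  three summands of
  \begin{equation}
    \kk(\bar x'\ot\bar y')\oplus(\ker\bar\alpha\ot\bar y')
    \oplus(\bar x'\ot\ker\bar\beta).
  \end{equation}
  Every element of this space has rank at most $2$, so $\bar\pi'$ is
  injective on it by Lemma~\ref{lem:poly}. Hence each of the three terms
  of \eqref{eq:linear} vanishes.

  The first gives $\hat c=0$. The second says that, for every functional
  $\gamma$ on $V_i'$, the tensor $\sum_s(1\ot\gamma)\hat u_s\ot\bar b_s$
  lies in $R_i$. Its right space is contained in that of $\bar\kappa$, so
  by $(*)$ it equals $\lambda\bar\kappa$ for some $\lambda$. Thus
  $(1\ot\gamma)\hat u_s=\lambda\bar a_s$. Taking $s=1$ and using
  \eqref{eq:gauge} gives $\lambda=0$. So all $\hat u_s$ vanish. The third
  term gives $\hat v_s=0$ in the same way, and we have a contradiction.

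  Therefore $Z=\kappa\ot(x'\ot y')$ with $\kappa\in K_i$ of rank $3$. By
  Proposition~\ref{prop:TK}(iii), $\kappa$ is simple.
\end{IEEEproof}

\section{Rigidity}\label{sec:rigidity}
We can now describe every product that annihilates one copy of $T$ together
with any number of ports. Write $\omega_V$ for the contraction
$V\ot V^*\to\CC$, and likewise $\omega_W$. In the standard bases these are
unnormalised maximally entangled vectors.

\begin{theorem}\label{thm:rigid}
  Let $S$ be a tensor product of ports, and let $x\ot y\neq0$ annihilate
  $T\ot S$. Then there is an ordinary port such that
  \begin{equation}
    x=\omega_V\ot x',\qquad y=\omega_W\ot y',
  \end{equation}
  where $\omega_V$ and $\omega_W$ contract $T$ with that port, and $x',y'$
  are functionals on the remaining ports.
\end{theorem}

Regard $x$ and $y$ as non-zero linear maps $f:V\to\bigotimes_iV_i$ and
$g:W\to\bigotimes_iW_i$. The hypothesis becomes
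\begin{equation}\label{eq:hom}
  (f\ot g)T\subseteq\cK .
\end{equation}
We must show that $f(v)=v\ot x'$ and $g(w)=w\ot y'$, with $v$ and $w$
placed at an ordinary port. We begin by finding a simple tensor that
survives under $f\ot g$.

\begin{lemma}\label{lem:survive}
  Let $f,g\neq0$ satisfy \eqref{eq:hom}. Then $f$ has rank at least $3$,
  and there are $a,b,c\in V$ such that $(f\ot g)\kappa(a,b,c)$ is local.
  Moreover, for every $d\in V$, either $(f\ot g)\kappa(a,b,d)$ is local or
  $f(d)\in\spn\{f(a),f(b)\}$.
\end{lemma}
\begin{IEEEproof}
  Since $T$ is unextendible, $(f\ot g)T\neq0$. By
  Proposition~\ref{prop:local} it contains a tensor of rank at least $3$,
  so $f$ has rank at least $3$.

  Suppose $(f\ot g)\Lambda=0$. Choose a non-zero $\xi\in\wedge^2V^*$ in
  the image of $g^T$. For every $e$ in the image of $f^T$, the functional
  $e\ot\xi$ annihilates $\Lambda$, which means $e\wedge\xi=0$. For a
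  non-zero $2$-form $\xi$, this equation has a solution space of dimension
  at most $2$. This contradicts the rank of $f$. So some
  $(f\ot g)\kappa(a,b,c)$ is non-zero, and it is local by
  Proposition~\ref{prop:local}. In particular $g(a\wedge b)\neq0$.

  Likewise $(f\ot g)\kappa(a,b,d)$ is local or zero. If it is zero, then
  \begin{equation}
    f(d)\ot g(a\wedge b)=-f(a)\ot g(b\wedge d)-f(b)\ot g(d\wedge a),
  \end{equation}
  so $f(d)$ is a combination of $f(a)$ and $f(b)$.
\end{IEEEproof}

\begin{lemma}\label{lem:single}
  Theorem~\ref{thm:rigid} holds when $S$ is a single port.
\end{lemma}
\begin{IEEEproof}
  Take $a,b,c$ from Lemma~\ref{lem:survive}. The port cannot be free,
  because a local tensor exists.

  Suppose it is flipped. The left space of $(f\ot g)\kappa(a,b,c)$ is
  $\wedge^2P$ for a $3$-dimensional $P\subset V$. Two independent elements
  of $\wedge^2P$ determine $P$. So every local tensor
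  $(f\ot g)\kappa(a,b,d)$ has the same left space, and
  Lemma~\ref{lem:survive} shows that the image of $f$ is $\wedge^2P$. All
  elements of $(f\ot g)T$ then have rank at most $3$. By
  Proposition~\ref{prop:TK}(iii) and $(*)$, they are multiples of one
  tensor $Z$. Choose a functional $\beta$ with $\beta\circ g\neq0$, and
  then a functional $\alpha$ which is non-zero on $\wedge^2P$ and vanishes
  on $(1\ot\beta)Z$. The non-zero product
  $(\alpha\circ f)\ot(\beta\circ g)$ annihilates $T$, a contradiction.

  So the port is ordinary. By Proposition~\ref{prop:TK}(iii),
  $(f\ot g)\Lambda\subseteq\Lambda$. With $F=f^T$ and $G=g^T$, this gives
  \begin{equation}
    Fe\wedge G(e\wedge e')=0\qquad\text{for all }e,e'\in V^*.
  \end{equation}
  Exchanging $e$ and $e'$ gives $Fe'\wedge G(e\wedge e')=0$ too. Hence
  $G(e\wedge e')$ and $Fe\wedge Fe'$ are always linearly dependent. Fix
  $e$ with $Fe\neq0$. The map $e'\mapsto Fe\wedge Fe'$ has rank at least
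  $2$, so Lemma~\ref{lem:parallel} gives
  $G(e\wedge e')=\lambda_eFe\wedge Fe'$ for all $e'$. By antisymmetry,
  $\lambda_e=\lambda_{e'}$ whenever $Fe$ and $Fe'$ are independent. So
  $\lambda_e$ is constant, and $g$ is a non-zero multiple of $\wedge^2f$.
  Proposition~\ref{prop:TK}(iv) now shows that $f$ is a scalar, and then
  so is $g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
  Take $a,b,c$ from Lemma~\ref{lem:survive}, and let
  $(f\ot g)\kappa(a,b,c)$ be local at $i$. Then $f(a)=a'\ot x'$ and
  $f(b)=b'\ot x'$, with $a',b'\in V_i$ independent.

  Suppose $(f\ot g)\kappa(a,b,d)$ is local at $j$. Its left space contains
  $f(a)$, $f(b)$ and $f(d)$, and lies in $V_j\ot x''$ for some $x''$. If
  $j\neq i$, all non-zero vectors in $V_j\ot x''$ have the same support on
  $V_i$. But $f(a)$ and $f(b)$ have different supports there. So $j=i$ and
  $x''$ is proportional to $x'$. In both cases of Lemma~\ref{lem:survive}
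  we get $f(d)\in V_i\ot x'$. Thus $f=f_0\ot x'$ for a non-zero map
  $f_0:V\to V_i$.

  Let $\pi_i$ and $\pi'$ be as in the proof of
  Proposition~\ref{prop:local}. The product of the other ports is
  unextendible, so the map $y'\mapsto\pi'(x'\ot y')$ is injective on
  $W_i'$. Expand $g=\sum_lg_l\ot y'_l$ in a basis $(y_l')$ of $W_i'$. The
  vectors $\pi'(x'\ot y_l')$ are independent, so \eqref{eq:hom} implies
  $(f_0\ot g_l)T\subseteq K_i$ for each $l$. Apply Lemma~\ref{lem:single}
  to the non-zero $g_l$. It shows that the port is ordinary, and that
  $f_0$ and all the $g_l$ are scalars.
\end{IEEEproof}

\section{Undecidability of superactivation}\label{sec:undecidable}

\subsection{Encoding matrix products}
Identify $K/T$ with $\CC^9$ using the basis $z_{325},\dots,z_{333}$. Let
$c$ be the first standard column vector and $r$ the first standard row
vector. For a word $w=w_1\cdots w_k$ in the letters $1,2$, put
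$X_w=X_{w_1}\cdots X_{w_k}$. The upper-left entry of $X_w$ is $rX_wc$. For
the empty word it equals $1$.

We use four kinds of bipartite subspace.
\begin{itemize}
\item For a column $u$, let $T_u\subseteq K$ be the preimage of $\CC u$.
  It contains $T$.
\item For a row $s$, let $L_s\subset V^*\ot W^*$ consist of the
  functionals that vanish on $T$ and induce a multiple of $s$ on $K/T$. It
  contains $L$. We call $L_r$ the \emph{source}.
\item For $j=1,2$, the \emph{gate} $G_j$ consists of the endomorphisms of
  $V\ot W$ that preserve $T$ and $K$ and induce a multiple of $X_j$ on
  $K/T$. We regard it as a subspace of $(V\ot V^*)\ot(W\ot W^*)$. It
  contains $(V\ot W)\ot L$, the space of maps that vanish on $K$.
\item The \emph{copier} is
  \begin{equation}
    Y=T_c\ot(V^*\ot W^*)^{\ot2}+(V\ot W)\ot L^{\ot2}.
  \end{equation}
  It is needed only for Theorem~\ref{thm:slocc}.
\end{itemize}
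Bases over $\QQ$ for the source, the gates and the copier can be computed
from $X_1,X_2$. The gates contain all maps with image in $T$ and all maps
that vanish on $K$. It follows from the definitions that
\begin{align}
  \spn\{\gamma z:\gamma\in G_j,\ z\in T_u\}&=T_{X_ju},\label{eq:col}\\
  \spn\{\lambda\circ\gamma:\lambda\in L_s,\ \gamma\in G_j\}
    &=L_{sX_j},\label{eq:row}
\end{align}
and that $L_s$ annihilates $T_u$ if and only if $su=0$.

Call a subspace a \emph{component} if it is the source, a gate, the copier,
the flip of one of these, or a full subspace.

\begin{proposition}\label{prop:chain}
  \begin{enumerate}
  \item[(a)] Every tensor product of components is unextendible.
  \item[(b)] If $rX_wc=0$, then
    $L_r\ot G_{w_1}\ot\cdots\ot G_{w_k}\ot T_c$ is extendible.
  \item[(c)] If $rX_wc\neq0$ for all words $w$, then $T_c\ot S$ is
    unextendible for every tensor product $S$ of components.
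  \end{enumerate}
\end{proposition}
\begin{IEEEproof}
  Each component contains a tensor product of ports. The source contains
  an ordinary port. A gate contains the product of a free port and an
  ordinary one, and the copier the product of a free port and two ordinary
  ones. In a flipped component, the ordinary ports are replaced by flipped
  ones. So (a) follows from Proposition~\ref{prop:local}.

  For (b), contract each factor with the next using $\omega_V\ot\omega_W$.
  This is a product functional across the bipartition, and it sends
  $\lambda\ot\gamma_1\ot\cdots\ot\gamma_k\ot z$ to
  $\lambda(\gamma_1\cdots\gamma_kz)$. The value is zero by \eqref{eq:col}.

  For (c), we prove that $T_u\ot S$ is unextendible for every $u$ of the
  form $X_wc$. We use induction on the number of components of $S$ that
  are not full. Suppose $x\ot y\neq0$ annihilates $T_u\ot S$. It then
  annihilates the product of $T$ with the ports contained in the
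  components. By Theorem~\ref{thm:rigid}, it contracts $T_u$ with an
  ordinary port, leaving a non-zero product $x'\ot y'$ on the other
  systems. This is already impossible if all components are full. In
  general the port belongs to an unflipped source, gate or copier. Let
  $S'$ be the product of the other components.

  If the port belongs to the source, then $ru\neq0$ implies that
  $x'\ot y'$ annihilates $S'$. This contradicts (a).

  If it belongs to $G_j$, then $x'\ot y'$ annihilates $T_{X_ju}\ot S'$ by
  \eqref{eq:col}. This contradicts the induction hypothesis.

  If it belongs to the copier, contracting it with $T_u$ leaves a subspace
  containing $T_c\ot(V^*\ot W^*)$. So $x'\ot y'$ annihilates the product
  of $T_c$, a full subspace and $S'$. This again contradicts the induction
  hypothesis.
\end{IEEEproof}

\subsection{Zero-error communication}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
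  With the notation of Lemma~\ref{lem:channel}, set
  \begin{equation}
    \chan_0=\chan[T_c],\qquad\chan=\chan[L_r,G_1,G_2].
  \end{equation}
  The first channel does not depend on $X_1,X_2$. The input dimensions are
  $18+153=171$ and $171+2(18^2+153^2)=47637$.

  Each block of $\chan_0$ is full or contains $T$ or its flip, so
  $C_0(\chan_0)=0$ by Proposition~\ref{prop:TK}(ii). Each block of $\chan$
  is a component, so $C_0(\chan)=0$ by Proposition~\ref{prop:chain}(a).

  If $rX_wc=0$ for a word of length $k$, then
  $\chan_0\ot\chan^{\ot(k+1)}$ transmits a bit with zero error by
  Proposition~\ref{prop:chain}(b). Suppose there is no such word, and
  choose a block from each factor of $\chan_0\ot\chan^{\ot n}$. If the
  block from $\chan_0$ is full, the product is unextendible by part (a).
  If it is $T_c$, the product is unextendible by part (c). If it is the
  flip of $T_c$, we flip all the factors and use part (c) again. So no bit
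  can be sent, for any $n$. Undecidability follows from
  Theorem~\ref{thm:corner}.
\end{IEEEproof}

\subsection{Exact entanglement conversion}
Recall that $\rho\to\sigma$ holds exactly when
\begin{equation}\label{eq:sep}
  \sum_l(f_l\ot g_l)\,\rho\,(f_l\ot g_l)^\dagger
\end{equation}
is a positive multiple of $\sigma$ for some local operators $f_l,g_l$.
States need not be normalised for this purpose.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slocc}]
  Summing the outer products of a rational basis gives a rational state
  with any prescribed rational support. Choose in this way a state
  $\sigma$ with support $L$, and states $\theta$, $\rho_0$, $\rho_1$,
  $\rho_2$ with supports $T_c$, $L_r$, $G_1$, $G_2$. The state
  \begin{equation}
    \rho_3=\theta\ot I\ot I+I\ot\sigma\ot\sigma
  \end{equation}
  has support $Y$. Let $\rho$ be the normalised sum of
  $\rho_0,\dots,\rho_3$, placed on subspaces that are mutually orthogonal
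  for each of the two parties. A local projection converts $\rho$ into any
  one of the four.

  Suppose $\rho^{\ot n}\to\sigma$. Then some term of \eqref{eq:sep} has
  non-zero output on some product $\rho_{j_1}\ot\cdots\ot\rho_{j_n}$. The
  support $S$ of this state is a product of components. We obtain non-zero
  maps $f,g$ with $(f\ot g)S\subseteq L\subseteq T_c^\perp$. Regarded as
  functionals, $f$ and $g$ show that $T_c\ot S$ is extendible. By
  Proposition~\ref{prop:chain}(c), $rX_wc=0$ for some $w$. Extra copies of
  $\sigma$ can be discarded, so the rate is zero if there is no such word.

  Conversely, let $rX_wc=0$ with $w$ of length $k$. Suppose the parties
  hold a state $\tau$ on $V^*\ot W^*$ and a copy of $\rho_j$, $j\geq1$.
  They can locally project $\tau$ and the first factor $V\ot W$ of
  $\rho_j$ onto maximally entangled vectors. The result is
  $\tr_1[(\tau^T\ot I)\rho_j]$, whose support is spanned by the
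  contractions of the two supports. Start from $\rho_0$, and do this with
  $\rho_{w_1},\dots,\rho_{w_k}$ in turn. By \eqref{eq:row}, we reach a
  non-zero state $\tau$ with support $L_{rX_w}\subseteq T_c^\perp$.

  Any state $\tau$ supported in $T_c^\perp$ has $\tr(\tau^T\theta)=0$, so
  \begin{equation}
    \tr_1[(\tau^T\ot I)\rho_3]=(\tr\tau)\,\sigma\ot\sigma .
  \end{equation}
  This applies to the state just reached, and also to $\sigma$ itself.
  Each copy of $\rho_3$ therefore turns one such state into two copies of
  $\sigma$. Thus $\rho^{\ot(k+1+l)}\to\sigma^{\ot(l+1)}$ for every
  $l\geq1$, and the rate is at least $1$. The last assertions follow from
  Theorem~\ref{thm:corner}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Ref.~\cite{CCH} showed that two channels which are useless for perfect
communication can be useful together. We have shown that this effect can
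depend on the outcome of an arbitrary computation. For one fixed channel
used once, there is no algorithm that identifies the zero-capacity channels
it activates, even among channels of one fixed size. There is likewise no
algorithm that identifies the bipartite states from which one fixed mixed
state can be made exactly by SLOCC.

The chain of maximally entangled pairs that performs the computation is not
imposed on the sender. Theorem~\ref{thm:rigid} forces it, one link at a
time. This is possible because the subspace $L$ agrees modulo $p$ with a
space containing the polynomial evaluation maps, and that congruence
survives any number of tensor products. The subspace $T$ has a property of
the same kind modulo a different prime.

The two primes also explain the limitation of Theorem~\ref{thm:main}. A
second copy of $T$ would have to be counted among the ports, and the
argument modulo $p$ does not apply to it. We end with the question this
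leaves open. When no product of $X_1,X_2$ has upper-left entry zero, can
$T$ and $K$ be chosen so that $C_0(\chan_0\ot\chan)=0$? A positive answer,
for one choice that works for all such $X_1,X_2$, would show that
positivity of the zero-error classical capacity of a single memoryless
channel is undecidable.

\end{document}
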